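\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global acceleration of high-index saddle search by a long dimer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated high-index saddle dynamics (A-HiSD) [Y.~Luo, X.~Zheng and L.~Zhang, arXiv:2310.04656] has an accelerated rate when it is started very close to a saddle point and is given exact eigenvectors. We study how much acceleration survives from an arbitrary initial point, when the spectral gap and the Lipschitz continuity of the Hessian hold everywhere. Let $\kappa$ be the condition number and $\nu$ the Kantorovich number of the initial point. We propose a heavy ball method that acts on a dimer of finite length and computes no eigenvectors. For every index and dimension, it reduces the gradient by a factor $\varepsilon$ with $O(\kappa\min\{\nu^{3/8},(\kappa\nu)^{1/4}\}+\kappa\log(1/\varepsilon))$ gradient evaluations. This improves the known global bounds, of order $\kappa^2$ and $\kappa\nu$, throughout the range $1\ll\nu\ll\kappa^3$. For index $k$, a preconditioned version needs $O((k+1)\sqrt\kappa\log(2\kappa)(\nu^{5/8}+\log(1/\varepsilon)))$ gradients and Hessian-vector products, so the $\sqrt\kappa$ scaling of A-HiSD holds globally up to a logarithm. We also prove that a power of $\nu$ is unavoidable when the index is unrestricted: every deterministic method needs $\Omega(\kappa\min\{\nu^{1/5},\kappa^{1/2}\})$ such queries.
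\end{abstract}

\section{Introduction}
Saddle points of an energy describe transition states and organize the connections between its stable states. Surface walking methods look for them from a single initial point. Examples are the dimer method \cite{dimer}, the gentlest ascent dynamics \cite{gad}, and the high-index saddle dynamics (HiSD) \cite{hisd}, which treats any Morse index $k$.

The speed of these methods is governed by the ratio $\kappa=L/\mu$ of the largest and smallest absolute eigenvalues of the Hessian. The local rate of HiSD is $1-O(1/\kappa)$ \cite{luo22}. Luo, Zheng and Zhang \cite{ahisd} added Polyak's momentum \cite{polyak} and obtained the local rate $1-O(1/\sqrt\kappa)$, assuming exact eigenvectors. Later work treats inexact eigenvectors, constraints and preconditioning \cite{dushi,huang,shi}. The accelerated rate of \cite{ahisd} holds only in a small neighborhood of the saddle point, and dimer and gentlest ascent methods can cycle away from it \cite{levitt}.

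Global results are available when the Hessian is nondegenerate everywhere. Let $M$ be the Lipschitz constant of the Hessian. The strength of the nonlinearity seen from $x^{(0)}$ is measured by the Kantorovich number
\[
\nu=M\|\nabla E(x^{(0)})\|/\mu^2 .
\]
Local theory covers only $\nu\lesssim1$. For larger $\nu$, damped Newton methods take $O(\nu)$ steps to reach the local regime \cite{tremba}, and each linear solve costs about $\kappa$ Hessian-vector products. Gradient descent on $\|\nabla E\|^2$ \cite{hgd} needs $O((\kappa^2+\nu)\log(1/\varepsilon))$ products. Su, Zhang and Zhao \cite{szz1,szz2} recently obtained $O(\kappa^2\log(1/\varepsilon))$ gradient evaluations with no dependence on $M$. They ask in \cite{szz2} whether uniform nondegeneracy alone allows the square root of this condition number. For quadratic energies of unrestricted index the optimal cost is of order $\kappa\log(1/\varepsilon)$ \cite{nem}.

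In this paper we prove three results on the cost of the global phase.
\begin{itemize}
\item For every index, $O(\kappa\min\{\nu^{3/8},(\kappa\nu)^{1/4}\}+\kappa\log(1/\varepsilon))$ gradient evaluations suffice (Theorem~\ref{main}). At $\nu=\kappa^2$, for example, the first term is $\kappa^{7/4}$.
\item For index $k$, $O((k+1)\sqrt\kappa\log(2\kappa)(\nu^{5/8}+\log(1/\varepsilon)))$ gradients and Hessian-vector products suffice (Theorem~\ref{index}).
\item For unrestricted index, $\Omega(\kappa\min\{\nu^{1/5},\kappa^{1/2}\})$ queries are necessary (Theorem~\ref{lower}). In particular, the question of \cite{szz2} has a negative answer for deterministic methods.
\end{itemize}
The exponents $3/8$ and $1/5$ do not match, and we do not determine the optimal one.

The main idea is to use a dimer that is deliberately long. The squared gradient norm is a poor merit function, because its Hessian already contains third derivatives of $E$. The energy difference between the two ends of a dimer aligned with the gradient measures the same quantity, and it is as smooth as $E$. The paired Moreau merit of \cite{szz1} is built on a related pair of points, at distance about $\|\nabla E\|/L$. Our dimer has length about $\sqrt{\|\nabla E\|/M}$ when this is larger, and the extra length makes a quadratic model accurate on a much larger ball. On that model we run momentum steps and restart when they leave the ball. This restart rule is due to Li and Lin \cite{lilin}, in the line of work on nonconvex acceleration that includes \cite{guilty}. The lower bound uses the chain and resisting oracle technique of \cite{nem,chain}, with a nonlinear chain whose Hessian is uniformly nondegenerate.

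Section~2 recalls A-HiSD and states the algorithm. Section~3 analyzes the merit function and one momentum run. Section~4 proves the global upper bounds and Section~5 the lower bound. Section~6 contains concluding remarks.

\section{Formulation of the long-dimer method}
We write $\|\cdot\|$ for the Euclidean and operator norms. All constants in $O(\cdot)$ are absolute, and arithmetic is exact. We use the assumption of \cite{ahisd}, imposed on the whole space.

\begin{assumption}\label{asm}
The energy $E\in C^2(\R^d)$ satisfies, for all $x,y\in\R^d$:
\begin{enumerate}
\item[(i)] $\|\nabla^2E(x)-\nabla^2E(y)\|\le M\|x-y\|$;
\item[(ii)] all eigenvalues of $\nabla^2E(x)$ have absolute value in $[\mu,L]$, where $\mu>0$, and exactly $k$ of them are negative.
\end{enumerate}
\end{assumption}

No splitting into convex and concave variables is assumed. We need the following consequence of the Hadamard--L\'evy theorem.

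\begin{lemma}[{\cite[Lemma 2.1]{szz1}}]\label{had}
If $E\in C^2(\R^d)$ and no eigenvalue of $\nabla^2E(x)$ lies in $(-\mu,\mu)$ for any $x$, then $\nabla E$ is a diffeomorphism of $\R^d$ and $\|\nabla E(x)-\nabla E(y)\|\ge\mu\|x-y\|$ for all $x,y$.
\end{lemma}

Hence $E$ has a unique critical point $x^*$. It has index $k$, and $\|x-x^*\|\le\|\nabla E(x)\|/\mu$.

\subsection{Review of A-HiSD}
The iteration of \cite{ahisd} is
\[
x^{(n+1)}=x^{(n)}-\beta\Big(I-2\sum_{i=1}^kv_i^{(n)}{v_i^{(n)}}^{\top}\Big)\nabla E(x^{(n)})+\gamma\,(x^{(n)}-x^{(n-1)}),
\]
where the $v_i^{(n)}$ are orthonormal unstable eigenvectors of $\nabla^2E(x^{(n)})$. In practice Hessian-vector products are replaced by the short dimer
\begin{equation}\label{short}
H(x,v,l)=\frac{\nabla E(x+lv)-\nabla E(x-lv)}{2l},\qquad \|H(x,v,l)-\nabla^2E(x)v\|\le\tfrac12Ml\|v\|^2 .
\end{equation}
Near $x^*$ the reflection turns the Hessian into a positive definite matrix, and Polyak's analysis applies. Far from $x^*$ the reflected field need not be a gradient. We therefore apply the momentum to a different object.

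\subsection{Algorithm}
The method proceeds in stages. A stage receives $x$ and $\Gamma>0$ with $\|\nabla E(x)\|\le\Gamma$, and halves this bound. Its parameters are
\begin{equation}\label{par}
\begin{gathered}
M_\Gamma=\max\{M,\mu^2/\Gamma\},\qquad \Lambda=\min\{L,\sqrt{M_\Gamma\Gamma}\},\qquad \tau=\frac1{16\Lambda},\\
\sigma=\frac{\mu\tau\Gamma}{32},\qquad \lambda=\min\{L,\sqrt{M_\Gamma\sigma}\},\qquad \ell=\frac{\sigma}{16\lambda}.
\end{gathered}
\end{equation}
We have $\mu\le\Lambda\le L$ and $M_\Gamma\sigma=\mu M_\Gamma\Gamma/(512\Lambda)\ge\mu\Lambda/512$, with equality if $\Lambda<L$. Consequently
\begin{equation}\label{order}
\mu/23\le\lambda\le\Lambda,\qquad \tau\lambda\le\tfrac1{16},\qquad \tau\mu\le\tfrac1{16},\qquad \ell\le\tau\Gamma .
\end{equation}

A dimer has center $u$ and ends $u\pm w$. Define
\begin{align*}
\mathcal O(u,w)&=\tfrac12[E(u+w)-E(u-w)],& r(u,w)&=p(u,w)-w/\tau,\\
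p(u,w)&=\tfrac12[\nabla E(u+w)+\nabla E(u-w)],& D(u,w)&=\tfrac12[\nabla E(u+w)-\nabla E(u-w)],\\
A(u,w)&=\tfrac12[\nabla^2E(u+w)+\nabla^2E(u-w)],& K(u,w)&=\tfrac12[\nabla^2E(u+w)-\nabla^2E(u-w)].
\end{align*}
Then $\nabla_u\mathcal O=D$, $\nabla_w\mathcal O=p$, $\partial_up=\partial_wD=A$ and $\partial_wp=\partial_uD=K$. The vector $r$ measures the misalignment between the dimer and the mean gradient. The merit function is $\Phi=\Phi_1$, where
\[
\Phi_\theta(u,w)=\mathcal O(u,w)-\frac{\|w\|^2}{2\tau}+\theta\tau\|r(u,w)\|^2 .
\]

For a displacement $z=(a,b)$ of $(u,w)$, freeze the two Hessians and put
\[
\hat D(z)=D+Ka+Ab,\qquad \hat r(z)=r+Aa+(K-\tau^{-1}I)b,
\]
\[
\hat{\mathcal O}(z)=\mathcal O+\ip Da+\ip pb+\tfrac12\ip a{Ka}+\ip a{Ab}+\tfrac12\ip b{Kb}.
\]
The quadratic model of the change in $\Phi$ is
\[
Q(z)=\hat{\mathcal O}(z)-\frac{\|w+b\|^2}{2\tau}+\tau\|\hat r(z)\|^2-\Phi(u,w).
\]
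It satisfies $Q(0)=0$ and
\begin{equation}\label{gradQ}
\nabla_aQ=\hat D+2\tau A\hat r,\qquad \nabla_bQ=-(I-2\tau K)\hat r .
\end{equation}

The method has a plain version, $\omega=0$, and a preconditioned version, $\omega=\tau$. Let
\[
P=(I+\omega^2A^2)^{-1},\qquad \|z\|_\omega^2=\ip a{P^{-1}a}+\|b\|^2\ge\|z\|^2 .
\]
Put $\alpha=L$ if $\omega=0$ and $\alpha=1/\tau$ if $\omega=\tau$. The momentum parameters are
\begin{equation}\label{par2}
\bar B=\frac4\tau+3\tau\alpha^2,\qquad T=\Big\lceil\sqrt{\bar B\ell/\sigma}\,\Big\rceil+1,\qquad \beta=\frac{\ell}{\sigma T^2},\qquad \gamma=1-\frac1T .
\end{equation}

\begin{algorithm}[H]
\caption{One stage of the long-dimer method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x$ and $\Gamma$ with $\|\nabla E(x)\|\le\Gamma$. Set $u=x$ and $w=\tau\nabla E(x)$.
\STATE Let $Q$ and $P$ be taken at $(u,w)$. Set $z_{-1}=z_0=y_0=0$.
\FOR{$j=0,1,\dots,2T-1$}
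\STATE $z_{j+1}=z_j-\beta\big(P\nabla_aQ(z_j),\nabla_bQ(z_j)\big)+\gamma(z_j-z_{j-1})$, \quad $y_{j+1}=\frac12(z_{j+1}+z_j)$.
\IF{$\|y_{j+1}\|_\omega>\ell$}
\STATE Take $(a,b)$ on the segment $[y_j,y_{j+1}]$ with $\|(a,b)\|_\omega=\ell$.
\STATE Set $(u,w)\leftarrow\big(u+a,\ \tau p(u+a,w+b)\big)$ and restart from line 2.
\ENDIF
\ENDFOR
\STATE $(a,b)=T^{-2}\sum_{j=1}^{2T-1}(T-|T-j|)\,y_j$.
\RETURN $u+a$.
\end{algorithmic}
\end{algorithm}

The full method runs Algorithm~\ref{alg} with $\Gamma=2^{-s}\|\nabla E(x^{(0)})\|$ for $s=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$. It uses $\mu$, $L$ and $M$, but neither $k$ nor energy values. The preconditioned gradient in line 4 may have an error of $\|\cdot\|_\omega$-norm at most $\sigma/4$. The analysis allows for this error throughout.

\section{Analysis of the merit function and of one momentum run}
The first lemma shows that $\Phi$ controls the length and the misalignment of the dimer, and that the realignment in line 7 is beneficial.

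\begin{lemma}\label{merit}
Let $\|w\|\le16\tau\Gamma$. Then $\|K\|\le\Lambda$, $\|p-\nabla E(u)\|\le\Lambda\|w\|$, and
\begin{equation}\label{ident}
\Phi_\theta=\delta+\frac{\|w\|^2}{2\tau}+\ip rw+\theta\tau\|r\|^2\qquad\text{with}\quad|\delta|\le\frac{\|w\|^2}{32\tau}.
\end{equation}
In particular,
\begin{equation}\label{coer}
\Phi\ge\frac{7\|w\|^2}{32\tau},\qquad \Phi_\theta\ge\Big(\theta-\frac12\Big)\tau\|r\|^2-\frac{\|w\|^2}{32\tau}.
\end{equation}
If $w^+=\tau p(u,w)$ also satisfies $\|w^+\|\le16\tau\Gamma$, then $\Phi(u,w^+)\le\Phi_{3/4}(u,w)$.
\end{lemma}

\begin{proof}
If $\Lambda=L$, then $\|K\|\le\Lambda$ by Assumption~\ref{asm}(ii). Otherwise $\|K\|\le M\|w\|\le16\tau\Lambda^2=\Lambda$. So $p(u,\cdot)$ is $\Lambda$-Lipschitz on the ball of radius $16\tau\Gamma$, and $p(u,0)=\nabla E(u)$. Set
\[
\delta=\mathcal O-\ip pw=\int_0^1\ip{p(u,tw)-p(u,w)}{w}\,dt .
\]
Then $|\delta|\le\Lambda\|w\|^2/2$, and substituting $p=r+w/\tau$ gives \eqref{ident}. Young's inequality gives \eqref{coer}.

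The function $\Phi_0(u,\cdot)$ has gradient $r$ and Hessian $K-\tau^{-1}I\preceq-\frac{15}{16\tau}I$. Since $w^+=w+\tau r$,
\[
\Phi_0(u,w^+)\le\Phi_0(u,w)+\tfrac{17}{32}\tau\|r\|^2 .
\]
Also $r(u,w^+)=p(u,w^+)-p(u,w)$ has norm at most $\|r\|/16$. Finally $\frac{17}{32}+\frac1{256}<\frac34$.
\end{proof}

Next we bound the error and the curvature of the model.

\begin{lemma}\label{model}
If $z=(a,b)$ satisfies $\|z\|\le\sqrt2\,\sigma/\lambda$, then, at the point $(u+a,w+b)$,
\[
|\mathcal O-\hat{\mathcal O}(z)|\le\lambda\|z\|^2,\qquad \|r-\hat r(z)\|\le2\lambda\|z\|,\qquad \|D-\hat D(z)\|\le2\lambda\|z\| .
\]
If $\|w\|\le16\tau\Gamma$, then the Hessian of $Q$ in the variables $(P^{-1/2}a,b)$ has norm at most $\bar B\le1/\beta$.
\end{lemma}

\begin{proof}
The ends move by $a\pm b$, of norm at most $2\sigma/\lambda$. Over such a distance $\nabla^2E$ changes by at most $\min\{2L,2M_\Gamma\sigma/\lambda\}\le2\lambda$. Apply Taylor's formula at both ends and use $\|a+b\|^2+\|a-b\|^2=2\|z\|^2$.

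In the stated variables the Hessian of $Q$ is
\[
\begin{bmatrix}P^{1/2}KP^{1/2}&P^{1/2}A\\ AP^{1/2}&K-\tau^{-1}I\end{bmatrix}+2\tau C^\top C,\qquad C=\begin{bmatrix}AP^{1/2}&K-\tau^{-1}I\end{bmatrix}.
\]
Since $\|AP^{1/2}\|\le\alpha$ and $\|K\|\le1/(16\tau)$, its norm is at most
\[
\frac{17}{16\tau}+\alpha+2\tau\Big(\alpha^2+\frac{17^2}{16^2\tau^2}\Big)\le\frac4\tau+3\tau\alpha^2 .
\]
The inequality $\bar B\le1/\beta$ follows from \eqref{par2}.
\end{proof}

The following lemma concerns the heavy ball method on a quadratic that need not be convex.

\begin{lemma}\label{hb}
Let $Q$ be a quadratic function with $Q(0)=0$ and Hessian $B$, $\|B\|\le1/\beta$. Let $T\ge2$ be an integer, $\gamma=1-1/T$ and $\sigma=\ell/(\beta T^2)$. Starting from $z_{-1}=z_0=0$, let
\[
z_{j+1}=z_j+\gamma(z_j-z_{j-1})-\beta(\nabla Q(z_j)+e_j),\qquad \|e_j\|\le\sigma/4,\qquad y_j=\tfrac12(z_j+z_{j-1}).
\]
\begin{enumerate}
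\item[(a)] If $J\le2T$ and $y\in[y_{J-1},y_J]$ has norm $\ell$, then $Q(y)\le-\sigma\ell/4$.
\item[(b)] If $\|y_j\|\le\ell$ for all $j\le2T$, then $\bar y=T^{-2}\sum_{j=1}^{2T-1}(T-|T-j|)y_j$ satisfies $\|\bar y\|\le\ell$ and $\|\nabla Q(\bar y)\|\le6\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta_j=z_j-z_{j-1}$ and $v_j=y_{j+1}-y_j=\frac12(\Delta_{j+1}+\Delta_j)$, and define
\[
\mathcal E_j=Q(y_j)-\tfrac18\ip{\Delta_j}{B\Delta_j}+\frac{1+\gamma}{4\beta}\|\Delta_j\|^2\ \ge\ Q(y_j)+\frac{\|\Delta_j\|^2}{4\beta}.
\]
Expanding $Q(y_{j+1})$ and $Q(y_j)$ around $z_j$ gives
\[
\ip{\nabla Q(z_j)}{v_j}=\Big[Q(y_{j+1})-\tfrac18\ip{\Delta_{j+1}}{B\Delta_{j+1}}\Big]-\Big[Q(y_j)-\tfrac18\ip{\Delta_j}{B\Delta_j}\Big].
\]
The recurrence reads $\frac{1+\gamma}2(\Delta_{j+1}-\Delta_j)+(1-\gamma)v_j=-\beta(\nabla Q(z_j)+e_j)$. Taking its inner product with $v_j$, we get
\begin{equation}\label{energy}
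\mathcal E_{j+1}-\mathcal E_j=-\frac{\|v_j\|^2}{\beta T}-\ip{e_j}{v_j},\qquad \mathcal E_0=0 .
\end{equation}

For (a), write $y=(1-t)y_{J-1}+ty_J$. Then
\[
Q(y)\le(1-t)Q(y_{J-1})+tQ(y_J)+\frac{t(1-t)}{2\beta}\|v_{J-1}\|^2\le(1-t)\mathcal E_{J-1}+t\mathcal E_J ,
\]
because $\|v_{J-1}\|^2\le\frac12(\|\Delta_{J-1}\|^2+\|\Delta_J\|^2)$. Let $c_j=1$ for $0\le j\le J-2$ and $c_{J-1}=t$. Then $S=\sum_jc_j\|v_j\|\ge\|y\|=\ell$ and $\sum_jc_j\le2T$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\[
Q(y)\le-\frac{S^2}{2\beta T^2}+\frac{\sigma S}4\le-\frac{\sigma S}4\le-\frac{\sigma\ell}4 .
\]

For (b), averaging two consecutive steps gives, for $j\ge1$,
\[
(y_{j+1}-2y_j+y_{j-1})+\frac1T(y_j-y_{j-1})=-\beta\Big(\nabla Q(y_j)+\frac{e_j+e_{j-1}}2\Big).
\]
Multiply by the weights $T-|T-j|$, whose sum is $T^2$, and sum by parts. The first bracket contributes $y_0-2y_T+y_{2T}$, of norm at most $3\ell$. The second term contributes a vector of norm at most $2\ell$. As $\nabla Q$ is affine, $\|\nabla Q(\bar y)\|\le5\ell/(\beta T^2)+\sigma/4\le6\sigma$.
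\end{proof}

\section{Global convergence analysis}
We first show that every restart lowers the merit function by a fixed amount, and that a run without a restart completes the stage.

\begin{theorem}\label{stage}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} executes line 2 at most $O(\lambda\Lambda/\mu^2)$ times and returns a point $x$ with $\|\nabla E(x)\|\le\Gamma/2$. Whenever line 2 is executed, $\|w\|\le2\tau\Gamma$ and $\|r\|\le2\Gamma$.
\end{theorem}

\begin{proof}
We prove by induction that at line 2
\begin{equation}\label{inv}
\|w\|\le2\tau\Gamma,\qquad \Phi(u,w)\le\tfrac78\tau\Gamma^2 .
\end{equation}
By \eqref{coer}, this implies $\|r\|^2\le2\Gamma^2$. Initially $\|w\|\le\tau\Gamma$ and $\|r\|=\|p-\nabla E(u)\|\le\Gamma/16$, so \eqref{inv} follows from \eqref{ident}. Under \eqref{inv}, Lemma~\ref{model} allows us to apply Lemma~\ref{hb} in the variables $(P^{-1/2}a,b)$. In both cases below the selected displacement $z=(a,b)$ has $\|z\|\le\|z\|_\omega\le\ell$. We write $(u',w')=(u+a,w+b)$ and $r'=r(u',w')$. By \eqref{order}, $\|w'\|\le3\tau\Gamma$.

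\emph{The run restarts.} Lemma~\ref{hb}(a) gives $Q(z)\le-\sigma\ell/4$. By Lemma~\ref{model} and the inequality $\frac34(s+t)^2\le s^2+3t^2$,
\[
\Phi_{3/4}(u',w')\le\Phi(u,w)+Q(z)+\lambda\ell^2+12\tau\lambda^2\ell^2\le\Phi(u,w)-\frac{\sigma\ell}8 .
\]
Here we used $\tau\lambda\le1/16$ and $\lambda\ell=\sigma/16$. Then \eqref{coer} gives $\|r'\|^2\le4(\frac78+\frac9{32})\Gamma^2\le9\Gamma^2$. Thus the new axis $w^+=w'+\tau r'$ has norm at most $6\tau\Gamma$, and Lemma~\ref{merit} yields
\[
\frac{7\|w^+\|^2}{32\tau}\le\Phi(u',w^+)\le\Phi(u,w)-\frac{\sigma\ell}8 .
\]
This proves \eqref{inv} for the new dimer. Since $\Phi\ge0$, there are at most $7\tau\Gamma^2/(\sigma\ell)=O(\lambda\Lambda/\mu^2)$ restarts. By \eqref{order}, this bound also absorbs the final run.

\emph{The run does not restart.} Let $\xi=\nabla_aQ(z)$. Lemma~\ref{hb}(b) and \eqref{gradQ} give
\[
\|P^{1/2}\xi\|\le6\sigma,\qquad \|\hat r(z)\|\le\tfrac87\cdot6\sigma\le7\sigma .
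\]
For the analysis only, change the axis by
\[
b'=2\tau\hat r(z)-\omega^2AP\xi,\qquad \|b'\|\le14\tau\sigma+6\omega\sigma\le20\tau\sigma .
\]
This choice almost cancels the gradient difference in the model:
\[
\hat D(a,b+b')=\hat D(z)+Ab'=\xi-\omega^2A^2P\xi=P\xi .
\]
Moreover $\|(a,b+b')\|\le\ell+20\tau\sigma\le\frac{21}{16}\sigma/\lambda$. Hence Lemma~\ref{model} gives $\|D(u',w'+b')\|\le9\sigma$. On the other hand, Lemma~\ref{had} gives $\|D(u',w'+b')\|\ge\mu\|w'+b'\|$. Therefore
\[
\|w'\|\le9\sigma/\mu+20\tau\sigma\le11\sigma/\mu .
\]
Also $\|r'\|\le7\sigma+2\lambda\ell\le8\sigma$. By Lemma~\ref{merit},
\[
\|\nabla E(u')\|\le\|r'\|+\frac{17}{16}\frac{\|w'\|}{\tau}\le\frac{13\sigma}{\mu\tau}\le\frac\Gamma2 .\qedhere
\]
\end{proof}

To count queries, put $\nu_\Gamma=M_\Gamma\Gamma/\mu^2=\max\{1,M\Gamma/\mu^2\}$. By \eqref{par},
\begin{equation}\label{scales}
\frac\Lambda\mu=\min\{\kappa,\sqrt{\nu_\Gamma}\},\qquad \frac\lambda\mu\le\sqrt{\frac{\nu_\Gamma\,\mu}{\Lambda}} .
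\end{equation}

\begin{theorem}\label{main}
Let Assumption~\ref{asm} hold, let $x^{(0)}\in\R^d$ be arbitrary, and let $0<\varepsilon\le1/2$. The long-dimer method with $\omega=0$ returns $x$ with $\|\nabla E(x)\|\le\varepsilon\|\nabla E(x^{(0)})\|$ after
\[
O\Big(\kappa\,\min\{\nu^{3/8},(\kappa\nu)^{1/4}\}+\kappa\log\frac1\varepsilon\Big)
\]
gradient evaluations. The count is also $O(\kappa^2\log(1/\varepsilon))$, whatever the value of $M$.
\end{theorem}

\begin{proof}
Correctness follows from Theorem~\ref{stage}. By \eqref{gradQ}, one evaluation of $\nabla Q$ needs four Hessian-vector products, namely $\nabla^2E(u\pm w)(a\pm b)$ and $\nabla^2E(u\pm w)\hat r$. Replace each by \eqref{short}. The four errors enter $\nabla Q$ linearly, with coefficients bounded in terms of $\tau$ and $L$. So the lengths $l$ can be chosen from known quantities to make the total error at most $\sigma/4$. Each step then costs eight gradients.

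For $\omega=0$ we have $\bar B\le65L^2/\Lambda$, so $T=O(L/\sqrt{\lambda\Lambda})$. By Theorem~\ref{stage} a stage costs $O(\kappa\sqrt{\lambda\Lambda}/\mu)$ gradients. By \eqref{scales} and $\lambda\le\Lambda\le L$,
\[
\frac{\sqrt{\lambda\Lambda}}{\mu}\le\min\big\{\nu_\Gamma^{3/8},\,(\kappa\nu_\Gamma)^{1/4},\,\kappa\big\}.
\]
In stage $s$ we have $\nu_\Gamma=\max\{1,2^{-s}\nu\}$. The stages with $\nu_\Gamma=1$ cost $O(\kappa)$ each. Over the other stages, the first two bounds form geometric series. The third bound gives the last assertion.
\end{proof}

When the index is small, the preconditioner can be applied cheaply, and the factor $\kappa$ becomes $\sqrt\kappa$.

\begin{theorem}\label{index}
In the setting of Theorem~\ref{main}, the method with $\omega=\tau$ can be implemented with
\[
O\Big((k+1)\sqrt\kappa\,\log(2\kappa)\Big(\nu^{5/8}+\log\frac1\varepsilon\Big)\Big)
\]
gradient evaluations and exact Hessian-vector products.
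\end{theorem}

\begin{proof}
Now $\bar B=7/\tau$, so $T=O(\sqrt{\Lambda/\lambda})=O(\sqrt\kappa)$. Apart from $O(1)$ products, each step requires $P\xi=\operatorname{Re}\,(I+\mathrm i\tau A)^{-1}\xi$ for $\xi=\nabla_aQ(z_j)$. Minimize $\|\xi-(I+\mathrm i\tau A)v\|$ over $v$ in the complex Krylov spaces of $A$ and $\xi$, and stop when this residual is at most $\sigma/4$. Since $|1+\mathrm i\tau t|^2=1+\tau^2t^2$, the vector $\operatorname{Re}v$ then has the required accuracy $\|P^{-1/2}(\operatorname{Re}v-P\xi)\|\le\sigma/4$.

We first bound $\xi$. The bounds on $w$ and $r$ in Theorem~\ref{stage} show that the gradient of $Q$ at $0$, in the variables $(P^{-1/2}a,b)$, is $O(\kappa\sigma)$. Before a restart, $z_j=2y_j-z_{j-1}$ gives $\|z_j\|_\omega\le4T\ell$. Since $\bar B\ell\le\sigma T^2$, we obtain $\|P^{1/2}\xi\|=O(\kappa^{3/2}\sigma)$ and hence $\|\xi\|=O(\kappa^{5/2}\sigma)$.

After $n$ Krylov steps the residual is at most $\|\xi\|\max_{t\in\operatorname{spec}A}|q(t)|$, for any polynomial $q$ of degree at most $n$ with $q(\mathrm i/\tau)=1$. We have $\|A\|\le L$ and $\|A-\nabla^2E(u+w)\|=\|K\|\le\Lambda$. So at most $k$ eigenvalues $t_i$ of $A$ lie outside $[-\Lambda,L]$. Take
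\[
q(t)=\frac{C_h(t)}{C_h(\mathrm i/\tau)}\prod_i\frac{t-t_i}{\mathrm i/\tau-t_i},
\]
where $C_h$ is the Chebyshev polynomial of degree $h$ for $[-\Lambda,L]$. Each factor in the product is at most $\kappa$ in modulus on this interval. Also $|C_h(\mathrm i/\tau)|\ge\sinh(h\eta)$, where $\eta>0$ is given by
\[
\cosh\eta=\frac{|16\mathrm i\Lambda-L|+|16\mathrm i\Lambda+\Lambda|}{L+\Lambda}\ge1+\frac{7\Lambda}L .
\]
Thus $\eta\ge\sqrt{\Lambda/L}$, and $n=O((k+1)\sqrt{L/\Lambda}\log(2\kappa))$ steps suffice.

A stage therefore costs $O((k+1)\log(2\kappa))$ times
\[
\frac{\lambda\Lambda}{\mu^2}\sqrt{\frac\Lambda\lambda}\sqrt{\frac L\Lambda}=\sqrt\kappa\,\frac\Lambda\mu\sqrt{\frac\lambda\mu}\le\sqrt\kappa\,\nu_\Gamma^{5/8},
\]
by \eqref{scales}. Summing over the stages as before completes the proof.
\end{proof}

\begin{remark}
The gradient structure is used through $\mathcal O$. The model error in $\Phi$ is of order $M\ell^3$, while a step of length $\ell$ gains about $\mu\|w\|\ell$. So the admissible step is $\sqrt{\mu\|w\|/M}$, and it grows with the length of the dimer. The length is limited by the condition $\tau\|K\|\le1/16$, which keeps the realignment contractive. For $1\le\nu\le\kappa^2$, this balance gives $O(\nu^{3/4})$ restarts of $O(\kappa\nu^{-3/8})$ steps each.
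\end{remark}

\section{A lower bound for the global phase}
A query at $(x,v)$ returns $E(x)$, $\nabla E(x)$ and $\nabla^2E(x)v$. Apart from $\mu,L,M,\kappa,\nu$ and $\Gamma$, the notation of this section is independent of the previous ones.

\begin{theorem}\label{lower}
There are absolute constants $c_0,\varepsilon_0,C_0>0$ with the following property. Let $\mu,L,M,\Gamma>0$ satisfy $\kappa=L/\mu\ge C_0$ and $\nu=M\Gamma/\mu^2\ge C_0$. Then there is a dimension $d$ such that, for every deterministic method on $\R^d$ making at most
\[
c_0\,\kappa\min\{\nu^{1/5},\kappa^{1/2}\}
\]
queries, there is an energy $E$ with the following properties. It satisfies Assumption~\ref{asm} for some $k$, it has $\|\nabla E(0)\|=\Gamma$, and the output $x$ of the method satisfies $\|\nabla E(x)\|\ge\varepsilon_0\Gamma$.
\end{theorem}

The hard energy is a chain of $N$ nonlinear gates. A gate opens only after the method has crossed a linear detour of $m$ links. The condition number will be $O(m\sqrt N)$, although crossing the whole chain takes of order $mN$ queries.

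\subsection{The hard energy}
Fix integers $N\ge2$ and $m\ge\max\{2,\sqrt N\}$, and put
\[
c=\sqrt N/m\le1,\qquad \vartheta=1-1/N,\qquad \rho=1/(20N).
\]
Choose a smooth $\varphi$ with $0\le\varphi'\le1$ and $|\varphi''|=O(1/\rho)$, such that $\varphi(t)=0$ for $t\le\rho$ and $\varphi(t)=t-2\rho$ for $t\ge3\rho$. Let $\psi(t)=\sqrt{t^2+\rho^2}-\rho$. Then $|\psi'|\le1$, $|\psi''|\le1/\rho$ and $\psi(t)\ge|t|-\rho$. Let $F$ and $\Psi$ be primitives of $\varphi$ and $\psi$, and set
\[
G(z,\eta)=\tfrac12[F(z+\eta)-F(z-\eta)],\qquad \bar z=G_\eta(z,\eta),\qquad \bar\eta=G_z(z,\eta).
\]
The Jacobian of $(z,\eta)\mapsto(\bar z,\bar\eta)$ is symmetric, with eigenvalues $\varphi'(z\pm\eta)\in[0,1]$. Moreover $|G_{zz}|\le1/2$. Hence, for given $(\zeta,\eta,y)$, the equation
\begin{equation}\label{gate}
z+\psi(\bar\eta-y)=\zeta
\end{equation}
has a unique solution $z$: the derivative of its left side in $z$ is at least $1/2$. This solution is smooth, with first derivatives $O(1)$ and second derivatives $O(1/\rho)$. Define the gate
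\[
\mathcal N(\zeta,\eta,y)=\bar\eta\,(z-\zeta)-G(z,\eta)+\Psi(\bar\eta-y).
\]
This expression is stationary in $z$ and $\bar\eta$, so
\begin{equation}\label{gradN}
\nabla\mathcal N=\big(-\bar\eta,\ -\bar z,\ -\psi(\bar\eta-y)\big).
\end{equation}
Thus $\nabla^2\mathcal N$ is $O(1)$ and $O(N)$-Lipschitz. If $\zeta=0$ and $\eta=-y$, then $z=-\psi(-y)\le\rho-|\eta|$ solves \eqref{gate} with $\bar z=\bar\eta=0$. Therefore
\begin{equation}\label{closed}
\nabla\mathcal N(0,-y,y)=(0,0,-\psi(-y))\qquad\text{for all }y .
\end{equation}

The variables are, in this order, $t,s$ and then the blocks
\[
y_j,\ \xi_{j,1},\ \upsilon_{j,2},\ \xi_{j,2},\ \dots,\ \upsilon_{j,m},\ \xi_{j,m},\ a_j,\ \zeta_j\qquad(j=1,\dots,N).
\]
There are $n=2+N(2m+2)$ of them. With $y_{N+1}=0$ and $\eta_j=a_j-y_j+\vartheta y_{j+1}$, define
\begin{align*}
E_0={}&c\Big[t\Big(\frac sN-\frac1{\sqrt N}\Big)-\frac{y_1s}{\sqrt N}+\sum_{j=1}^N\big(a_j\zeta_j+\mathcal N(\zeta_j,\eta_j,y_j)\big)\Big]\\
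&+\sum_{j=1}^N\Big[\frac{y_j\xi_{j,1}-a_j\xi_{j,m}}{\sqrt m}+\sum_{i=2}^m\upsilon_{j,i}(\xi_{j,i}-\xi_{j,i-1})\Big].
\end{align*}
Write $z_j,\bar z_j,\bar\eta_j$ for the quantities of the $j$th gate. Put $f_j=\xi_{j,1}/(c\sqrt m)$ and $f_j'=\xi_{j,m}/(c\sqrt m)$, and use the convention $\vartheta\bar z_0=s/\sqrt N$. By \eqref{gradN},
\begin{equation}\label{gradE}
\begin{gathered}
\partial_{\zeta_j}E_0=c(a_j-\bar\eta_j),\qquad \partial_{a_j}E_0=c(\zeta_j-\bar z_j-f_j'),\\
\partial_{y_j}E_0=c\big(\bar z_j-\vartheta\bar z_{j-1}-\psi(\bar\eta_j-y_j)+f_j\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{hard}
There is an absolute constant $C\ge1$ such that, everywhere on $\R^n$,
\[
\|\nabla^2E_0\|\le C,\qquad \|(\nabla^2E_0)^{-1}\|\le Cm\sqrt N,
\]
and $\nabla^2E_0$ is $CcN$-Lipschitz.
\end{lemma}

\begin{proof}
Every variable occurs in a bounded number of terms. This gives the bound on the Hessian and its Lipschitz constant.

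For the inverse, fix a point and a variation whose image under $\nabla^2E_0$ has norm at most $1$. In this proof, the letters $t,s,y_j,z_j,\dots$ denote the induced variations, $\psi_j'$ is the derivative of $\psi$ at the $j$th gate, and norms are taken over the block index. Put $\theta=1/c=m/\sqrt N$.

Summing the $\xi$-equations and the $\upsilon$-equations of each block gives
\[
\|y-a\|\le m=\sqrt N\theta,\qquad \|f-f'\|\le\theta .
\]
Set $e=a-\bar\eta$, $g=y-\bar\eta$ and $h_j=z_j-\vartheta\bar z_{j-1}$. The $\zeta$-equations give $\|e\|\le\theta$, and hence $\|g\|\le2\sqrt N\theta$. Adding the $a$- and $y$-equations and using the linearization of \eqref{gate} gives $\|h\|\le3\theta$. The $t$-equation gives $|s|\le N\theta$.

A symmetric matrix $S$ with $0\preceq S\preceq I$ satisfies $\|v-Sv\|^2\le\|v\|^2-\|Sv\|^2$. Apply this to the Jacobian of each gate, and use $\eta_j+g_j=\vartheta y_{j+1}+e_j$ and $\bar\eta_j+g_j=y_j$. We obtain
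\[
(z_j-\bar z_j)^2+(\eta_j-\bar\eta_j)^2\le z_j^2-\bar z_j^2+(\vartheta y_{j+1}+e_j)^2-y_j^2-2g_j(\eta_j-\bar\eta_j).
\]
The last term is at most $g_j^2+(\eta_j-\bar\eta_j)^2$. By convexity,
\[
(\vartheta y_{j+1}+e_j)^2\le\vartheta y_{j+1}^2+Ne_j^2,\qquad z_j^2\le\vartheta\bar z_{j-1}^2+Nh_j^2\quad(j\ge2).
\]
For $j=1$ we have $z_1^2\le2N\theta^2+Nh_1^2$. Summation over $j$ yields
\begin{equation}\label{key}
\|z-\bar z\|^2+\frac{\|\bar z\|^2+\|y\|^2}{N}+\vartheta y_1^2\le2N\theta^2+N\|h\|^2+N\|e\|^2+\|g\|^2\le16N\theta^2 .
\end{equation}
Thus $y$, $a$, $\bar z$, $z$ and $\zeta$, with $\zeta_j=z_j-\psi_j'g_j$, are all $O(N\theta)$. The $s$-equation gives $|t|\le\sqrt N|y_1|+N\theta=O(N\theta)$.

The $a$-equations and \eqref{key} give the sharper bound
\[
\|f'\|\le\|z-\bar z\|+\|g\|+\theta=O(\sqrt N\theta).
\]
Finally, each $\xi_{j,i}$ differs from $c\sqrt m f_j'$, and each $\upsilon_{j,i}$ differs from $y_j/\sqrt m$, by a partial sum of at most $m$ right-hand sides from block $j$. Hence
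\[
\|\xi\|\le cm\|f'\|+m=O(m\sqrt N),\qquad \|\upsilon\|\le\|y\|+m .
\]
Since $N\theta=m\sqrt N$, the whole variation is $O(m\sqrt N)$.
\end{proof}

Let $S_i\subset\R^n$ be the span of the first $i$ coordinates, with $S_0=\{0\}$ and $S_i=\R^n$ for $i\ge n$.

\begin{lemma}\label{chainlem}
If $x,v\in S_i$, then $\nabla E_0(x)$ and $\nabla^2E_0(x)v$ belong to $S_{i+2}$. If $x\in S_i$ with $i\le2m\lfloor N/2\rfloor$, then $\|\nabla E_0(x)\|\ge\|\nabla E_0(0)\|/(6C)$. Moreover $\|\nabla E_0(0)\|=1/m$.
\end{lemma}

\begin{proof}
Apart from the gates, $E_0$ consists of a linear term in the first coordinate and products of consecutive coordinates. Let $x\in S_i$. If $a_j$ is among the first $i$ coordinates, the $j$th gate involves only the first $i+2$. Otherwise $a_j=\zeta_j=y_{j+1}=0$. By \eqref{closed}, the gate then contributes only $-c\psi(-y_j)$ to the $y_j$-component, and this vanishes if $y_j=0$. So $\nabla E_0(S_i)\subset S_{i+2}$. Differentiating along $v$ gives the statement for the Hessian. The same reasoning gives $\|\nabla E_0(0)\|=c/\sqrt N=1/m$.

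By \eqref{gradE}, the critical point has $t=y_j=a_j=\upsilon_{j,i}=0$, $s=\sqrt N$, $\xi_{j,i}=2\rho c\sqrt m$, and
\[
\zeta_1=1,\qquad \zeta_{j+1}=\vartheta(\zeta_j-2\rho).
\]
Indeed, $\zeta_j\ge\vartheta^{N-1}-2\rho N\ge1/4$, so every gate has $z_j=\zeta_j$, $\bar z_j=\zeta_j-2\rho$ and $\bar\eta_j=0$. For $i\le2m\lfloor N/2\rfloor$, a point of $S_i$ has at least $N/2$ of its $\zeta$-coordinates equal to zero. Its distance to the critical point is therefore at least $\sqrt N/6$. Lemmas~\ref{had} and~\ref{hard} give $\|\nabla E_0(x)\|\ge1/(6Cm)$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
Choose
\[
N=\Big\lfloor\min\Big\{(\nu/C^3)^{2/5},\ \frac{\kappa}{2C^2}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{\kappa}{C^2\sqrt N}\Big\rfloor .
\]
For $C_0$ large enough, $N\ge2$ and $m\ge\max\{2,\sqrt N\}$. Let
\[
E_1(x)=\alpha\delta^2E_0(x/\delta),\qquad \alpha=C\mu m\sqrt N,\qquad \delta=m\Gamma/\alpha .
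\]
Then $\|\nabla E_1(0)\|=\Gamma$. By Lemma~\ref{hard}, the eigenvalues of $\nabla^2E_1$ have absolute value in $[\mu,L]$, and its Lipschitz constant is at most
\[
\frac{\alpha CcN}{\delta}=\frac{C^3\mu^2N^{5/2}}{\Gamma}\le M .
\]
The number of negative eigenvalues is constant by continuity.

Let $q=m\lfloor N/2\rfloor$, which is at least $c_0\kappa\min\{\nu^{1/5},\kappa^{1/2}\}$ for a suitable $c_0$. Put $d=n+2q+2$. For a matrix $U\in\R^{d\times n}$ with orthonormal columns, the energy
\[
E(x)=E_1(U^\top x)+\frac\mu2\|x-UU^\top x\|^2
\]
satisfies Assumption~\ref{asm} and has $\|\nabla E(0)\|=\Gamma$.

We choose $U$ against the given method, which we may assume makes exactly $q$ queries. After receiving the $j$th query $(x,v)$, choose columns $2j-1$ and $2j$ orthogonal to the earlier columns and to all vectors queried so far. After the output is announced, choose the remaining columns orthogonal to it as well. The dimension $d$ leaves room for these choices.

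At the $j$th query we have $U^\top x,U^\top v\in S_{2j-2}$. By Lemma~\ref{chainlem}, the answer depends only on the first $2j$ columns, so the construction is consistent. The output satisfies $U^\top x\in S_{2q}$. Lemma~\ref{chainlem} then gives
\[
\|\nabla E(x)\|\ge\|\nabla E_1(U^\top x)\|\ge\Gamma/(6C),
\]
which proves the theorem with $\varepsilon_0=1/(6C)$. \qed

\begin{remark}
For $\nu\ge\kappa^{5/2}$ the bound is of order $\kappa^{3/2}$. So no deterministic first-order method has cost $O(\kappa\log(1/\varepsilon))$ under uniform nondegeneracy alone. Some bound on the nonlinearity, such as the one in Theorem~\ref{main}, is needed for full acceleration.
\end{remark}

\section{Concluding remarks}
Under the assumptions of the local A-HiSD theory, imposed globally, saddle search can be accelerated from every initial point without computing eigenvectors. The cost is the optimal cost for quadratic energies plus a term for the global phase. For unrestricted index and $C_0\le\min\{\kappa,\nu\}$, $\nu\le\kappa^{5/2}$, the worst-case order of this term lies between $\kappa\nu^{1/5}$ and $\kappa\nu^{3/8}$. For bounded index the dependence on the condition number drops to $\sqrt\kappa$, up to a logarithm.

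Several questions remain open. We have not closed the gap between the two exponents. The index of the energy in Theorem~\ref{lower} grows with $\kappa$, so we do not know whether a power of $\nu$ is needed for a fixed index, or even for index one. Assumption~\ref{asm} makes the critical point unique, and the method does not select an index on a landscape with many critical points. Finally, the constants were chosen for ease of proof, and we report no numerical experiments.

\end{document}
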